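# A short proof of the convergence of a modified superquadratic method for generalized equations

Claude

*Autonomous unpublished manuscript*

**Keywords:** Generalized equations, Lipschitz-like mappings, Semilocal convergence, Taylor remainder.

**AMS classification:** 47H04, 49J53, 65K10

## Abstract

Consider the inclusion $0\in f(x)+\mathcal F(x)$ in Banach spaces, where $\mathcal F$ has closed graph and the second derivative of $f$ is Hölder continuous with exponent $p\in(0,1]$ near a reference point. A theorem of Rashid and Ali states that every sequence of their modified superquadratic method (MSQM), with step tolerance $\eta>1$ and started near that point, converges superquadratically to a solution. It assumes that the quadratic model at the reference point has a Lipschitz-like inverse, that certain smallness conditions hold, and that $f+\mathcal F$ has a continuity property. We give a short proof that uses only Taylor's formula and one successive approximation argument. The proof covers all the constants allowed in the original theorem and does not need the continuity property. It gives Q-order at least $p+2$ from an explicit ball of initial points.

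## 1. Introduction

In what follows, $X$ and $Y$ are Banach spaces over the real or complex field, the function $f:X\to Y$ is Fréchet differentiable on an open set $\Omega\subseteq X$, and $\mathcal F:X\rightrightarrows Y$ has closed graph. We write $\nabla f$ and $\nabla^2f$ for the first two derivatives of $f$. The problem is to find $x$ with

$$0\in f(x)+\mathcal F(x).\tag{1.1}$$

This model, due to Robinson [11], includes equations, systems of inequalities and variational inequalities.

Dontchev [3] analyzed Newton's method for (1.1) under a pseudo-Lipschitz hypothesis. Geoffroy and Piétrus [6] used the second-order Taylor polynomial

$$P_x(u):=f(x)+\nabla f(x)(u-x)+\tfrac12\nabla^2f(x)(u-x)^2$$

in place of the linearization, taking the step at $x$ from the set

$$\mathcal D(x):=\{d\in X:\ 0\in P_x(x+d)+\mathcal F(x+d)\}.$$

Their local theorem says that some choice of steps converges superquadratically. To control every generated sequence, Rashid and Ali [9] allowed only steps of nearly minimal length. Rules of this kind had been used for Gauss–Newton methods in [1, 10].

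---

**Algorithm 1 (MSQM, [9])**

- **Step 0.** Fix a tolerance $\eta>1$ and a point $x_0$. Begin with $n=0$.
- **Step 1.** Terminate if $0\in\mathcal D(x_n)$.
- **Step 2.** Otherwise take any $d_n\in\mathcal D(x_n)$ with $\|d_n\|\le\eta\operatorname{dist}(0,\mathcal D(x_n))$.
- **Step 3.** Let $x_{n+1}=x_n+d_n$, increase $n$ by one and return to Step 1.

---

The main result of [9] is a semilocal convergence theorem for this algorithm [9, Theorem 3.3]. Its proof, the only one known to us, rests on three auxiliary results:

1. a transfer of the Lipschitz-like property from the reference model to the nearby models;
2. a lemma of [10] that turns this property into a bound for the step;
3. the fixed point theorem of Dontchev and Hager [4], which shows that a step exists.

Semilocal theorems for related methods appear in [2, 12, 13]. Of these, the closest to our setting is the analysis of a Halley-type method by Roubal and Valdman [13]. It quotes a perturbation theorem for metric regularity in its local part and a set-valued fixed point theorem in its semilocal part.

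Our aim is to prove the theorem of Rashid and Ali without any of these auxiliary results. The algorithm asks only for a nearby *zero* of each model, so there is no need to establish regularity of the model on a neighborhood. We correct an approximate zero directly, and this one construction yields both the existence of a step and the bound on its length. The estimates it needs are immediate, because the difference of two Taylor polynomials of $f$ is also a difference of two Taylor remainders.

The correction process is the classical one of Lyusternik and Graves (see [5, 7, 8]), and a version of it occurs inside the proof of [9, Lemma 3.2]. The induction over the iterates also follows [9]. Our contribution is the reduction of the whole theorem to a single use of that process, under fewer hypotheses.

Section 2 contains the definitions and the Taylor estimate. Section 3 proves the convergence theorem and deduces the semilocal and local results of [9]. Section 4 is a brief summary.

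## 2. Preliminary results

We write $\mathbb B(x,r)$ for the closed ball with center $x$ and radius $r$. We put $\operatorname{dist}(x,A)=\inf_{a\in A}\|x-a\|$, with $\inf\emptyset=\infty$. The inverse of a set-valued mapping $\Gamma$ is given by $\Gamma^{-1}(y)=\{x:y\in\Gamma(x)\}$.

**Definition 2.1.** Let $G:Y\rightrightarrows X$, $\bar x\in G(\bar y)$ and $r_{\bar x},r_{\bar y},M>0$. We call $G$ *Lipschitz-like on $\mathbb B(\bar y,r_{\bar y})$ relative to $\mathbb B(\bar x,r_{\bar x})$ with constant $M$* if

$$\operatorname{dist}(u,G(z'))\le M\|z-z'\|$$

for all $z,z'\in\mathbb B(\bar y,r_{\bar y})$ and all $u\in G(z)\cap\mathbb B(\bar x,r_{\bar x})$. If this holds for some choice of the three constants, $G$ is *pseudo-Lipschitz around $(\bar y,\bar x)$*.

**Definition 2.2.** For $L>0$ and $p\in(0,1]$, we call $\nabla^2f$ *$(L,p)$-Hölder continuous* on $U\subseteq\Omega$ if it exists on $U$ and $\|\nabla^2f(u)-\nabla^2f(x)\|\le L\|u-x\|^p$ for all $u,x\in U$.

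We use the abbreviations

$$q:=p+2,\qquad K:=\frac{L}{(p+1)(p+2)},\qquad R_x:=f-P_x .$$

The following form of Taylor's estimate is standard.

**Lemma 2.3.** *If $\nabla^2f$ is $(L,p)$-Hölder continuous on a convex set $U\subseteq\Omega$, then for all $x,u\in U$,*

$$\|\nabla R_x(u)\|\le\frac{L}{p+1}\|u-x\|^{p+1}\qquad\text{and}\qquad\|R_x(u)\|\le K\|u-x\|^{q}.$$

*Proof.* Both $R_x$ and $\nabla R_x$ vanish at $x$, and $\nabla^2R_x(u)=\nabla^2f(u)-\nabla^2f(x)$ has norm at most $L\|u-x\|^p$. One integration along the segment from $x$ to $u$ gives the first bound, and another gives the second. $\square$

## 3. Convergence analysis of MSQM

The model of $f+\mathcal F$ at $x$ is the mapping

$$T_x:=P_x+\mathcal F=f+\mathcal F-R_x .$$

Its graph is closed because $P_x$ is continuous. Hence $\mathcal D(x)=T_x^{-1}(0)-x$ is closed.

Call $d\in\mathcal D(x)$ *admissible* if $\|d\|\le\eta\operatorname{dist}(0,\mathcal D(x))$. An admissible step exists whenever $\mathcal D(x)\ne\emptyset$. If the distance is positive, this follows from $\eta>1$. If it is zero, then $0\in\mathcal D(x)$, so $x$ solves (1.1) and $0$ is the only admissible step. We therefore continue a terminating run by zero steps, and regard every run as a sequence of admissible steps.

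Fix $\bar x\in X$, $\bar y\in f(\bar x)+\mathcal F(\bar x)$, $p\in(0,1]$, $\eta>1$ and positive numbers $r_{\bar x},r_{\bar y},M,L,\delta$. Put

$$\varepsilon:=K\delta^{q},\qquad\theta:=2\eta MK\delta^{p+1},\qquad\text{so that}\qquad 2\eta M\varepsilon=\theta\delta .$$

Our assumptions are as follows.

- **(A1)** $T_{\bar x}^{-1}$ is Lipschitz-like on $\mathbb B(\bar y,r_{\bar y})$ relative to $\mathbb B(\bar x,r_{\bar x})$ with constant $M$.
- **(A2)** $\nabla^2f$ is $(L,p)$-Hölder continuous on $\mathbb B(\bar x,r_{\bar x}/2)\subseteq\Omega$.
- **(A3)** The constants satisfy
$$4\delta\le r_{\bar x},\qquad(2^q+3^q+2)\varepsilon\le r_{\bar y},\qquad78ML\delta^{p+1}\le1,\qquad\theta\le\tfrac45,\qquad\|\bar y\|<\tfrac{\varepsilon}{2}.$$

Corollary 3.3 checks that the hypotheses of [9] imply (A3). The next lemma turns an approximate zero of a model into an exact one.

**Lemma 3.1.** *Assume (A1)–(A3). Let $x,v\in\mathbb B(\bar x,\delta)$ and $y\in T_x(v)$ with $\|y\|\le\varepsilon$. Then $\mathcal D(x)\neq\emptyset$ and*

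$$\operatorname{dist}(0,\mathcal D(x))\le\|v-x\|+2M\|y\|.$$

*Proof.* Let $U:=\mathbb B(\bar x,2\delta)\subseteq\mathbb B(\bar x,r_{\bar x}/2)$ and $J:=R_x-R_{\bar x}$, so that $T_{\bar x}=T_x+J$. Each $u\in U$ is within $3\delta$ of $x$ and within $2\delta$ of $\bar x$. By Lemma 2.3 and (A3),

$$\|J(u)\|\le(3^q+2^q)\varepsilon\le r_{\bar y}-2\varepsilon,\qquad\|\nabla J(u)\|\le(3^2+2^2)L\delta^{p+1}\le\frac1{6M}.\tag{3.1}$$

Starting from $(u_0,y_0):=(v,y)$, we construct pairs $(u_k,y_k)$ with

$$y_k\in T_x(u_k),\qquad\|y_k\|\le4^{-k}\|y\|,\qquad\|u_k-v\|\le2M(1-4^{-k})\|y\|.\tag{3.2}$$

Since $2M\varepsilon\le\delta$, the last inequality places $u_k$ in $U$.

Suppose $(u_k,y_k)$ is given. Then $J(u_k)+y_k\in T_{\bar x}(u_k)$. By (3.1) and $\|y_k\|+\|\bar y\|\le2\varepsilon$, both $J(u_k)+y_k$ and $J(u_k)$ lie in $\mathbb B(\bar y,r_{\bar y})$. So (A1) provides $u_{k+1}$ with

$$J(u_k)\in T_{\bar x}(u_{k+1}),\qquad\|u_{k+1}-u_k\|\le\tfrac32M\|y_k\|,\tag{3.3}$$

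where we take $u_{k+1}=u_k$ if $y_k=0$. The triangle inequality gives the last part of (3.2) for $k+1$, so $u_{k+1}\in U$. The vector $y_{k+1}:=J(u_k)-J(u_{k+1})$ belongs to $T_x(u_{k+1})$. By (3.1), (3.3) and the mean value inequality, $\|y_{k+1}\|\le\frac14\|y_k\|$. This completes the construction.

By (3.2) and (3.3), $\{u_k\}$ is a Cauchy sequence, its limit $u$ satisfies $\|u-v\|\le2M\|y\|$, and $y_k\to0$. The graph of $T_x$ is closed, so $0\in T_x(u)$. Thus $u-x\in\mathcal D(x)$, and the bound follows. $\square$

### 3.1. Superquadratic convergence

We apply Lemma 3.1 with $v=\bar x$ at the first step, and with $v$ equal to the current iterate afterwards.

**Theorem 3.2.** *Let $p\in(0,1]$ and $\eta>1$, assume (A1)–(A3), and put $\hat\delta:=M(\varepsilon/2-\|\bar y\|)>0$. Let $x_0\in\mathbb B(\bar x,\hat\delta)$. Then Algorithm 1 is well defined at every stage, whichever admissible steps are chosen. Every sequence $\{x_n\}$ that it generates converges to a solution $x^*$ of (1.1), and for all $n\ge0$,*

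$$\|x_n-\bar x\|\le\delta,\qquad\|d_n\|\le\theta\,2^{-q^n}\delta,\tag{3.4}$$

$$\|x_{n+1}-x^*\|\le24\,\eta MK\,\|x_n-x^*\|^{p+2}.\tag{3.5}$$

*Proof.* We prove by induction that $d_n$ exists and that (3.4) holds.

Note that $\hat\delta\le M\varepsilon/2\le\delta/5$, and hence $2MK\hat\delta^{q}\le\theta\hat\delta\le\hat\delta$. The vector $y:=\bar y-R_{x_0}(\bar x)$ lies in $T_{x_0}(\bar x)$, and by Lemma 2.3,

$$\|\bar x-x_0\|+2M\|y\|\le\hat\delta+2M\|\bar y\|+2MK\hat\delta^{q}\le2\hat\delta+2M\|\bar y\|=M\varepsilon .$$

In particular $\|y\|\le\varepsilon$. By Lemma 3.1 with $x=x_0$ and $v=\bar x$, admissible steps $d_0$ exist, and each satisfies $\|d_0\|\le\eta M\varepsilon=\theta\delta/2$. This proves (3.4) for $n=0$.

Suppose (3.4) holds up to the index $n$. Since $q^i\ge i+1$,

$$\|x_{n+1}-\bar x\|\le\frac\delta5+\frac{4\delta}5\sum_{i=0}^n2^{-q^i}\le\delta .$$

The inclusion $0\in T_{x_n}(x_{n+1})$ says that

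$$R_{x_n}(x_{n+1})\in f(x_{n+1})+\mathcal F(x_{n+1})=T_{x_{n+1}}(x_{n+1}),\tag{3.6}$$

and the vector on the left has norm at most $K\|d_n\|^q\le\varepsilon$. By Lemma 3.1 with $x=v=x_{n+1}$, admissible steps $d_{n+1}$ exist, and each satisfies

$$\|d_{n+1}\|\le2\eta MK\|d_n\|^q=\theta\delta\left(\frac{\|d_n\|}{\delta}\right)^{q}\le\theta\,2^{-q^{n+1}}\delta .\tag{3.7}$$

This completes the induction.

By (3.4), $\{x_n\}$ converges to some $x^*\in\mathbb B(\bar x,\delta)$, and the left side of (3.6) tends to $0$. Since $f$ is continuous at $x^*$ and $\mathcal F$ has closed graph, $0\in f(x^*)+\mathcal F(x^*)$.

Finally, $\|d_n\|/\delta\le\frac25$, so (3.7) gives $\|d_{n+1}\|\le\frac45\cdot\frac25\|d_n\|\le\frac13\|d_n\|$ for all $n$. Summing the steps after $x_{n+1}$, we obtain

$$\|x_{n+1}-x^*\|\le\tfrac32\|d_{n+1}\|\le\tfrac12\|d_n\|.$$

The triangle inequality then yields $\|d_n\|\le2\|x_n-x^*\|$. Using (3.7) again,

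$$\|x_{n+1}-x^*\|\le3\eta MK\|d_n\|^q\le3\cdot2^q\,\eta MK\|x_n-x^*\|^q .$$

As $q\le3$, this proves (3.5). $\square$

The theorem of Rashid and Ali is a special case. Conditions (b) and (c) below are theirs. Condition (a) is theirs with one of the upper bounds on $\delta$ omitted, namely the one involving their auxiliary constant $\alpha$.

**Corollary 3.3** (cf. [9, Theorem 3.3]). *Let $p\in(0,1]$ and $\eta>1$. Assume (A1) and (A2), and let $\delta>0$ satisfy*

- *(a)* $\displaystyle\delta\le\min\Big\{\frac{r_{\bar x}}4,\ \frac{2(p+1)(p+2)r_{\bar y}}{L(2^{p+3}+2\cdot4^{p+2}+1)},\ 1\Big\}$,
- *(b)* $5(M+1)L\big(\eta2^p\delta^{p+1}+4^{4-p}(p+1)(p+2)r_{\bar x}^p\big)\le2^{p+1}(p+1)(p+2)$,
- *(c)* $\displaystyle\|\bar y\|<\frac{L\delta^{p+2}}{2(p+1)(p+2)}$.

*Then all the conclusions of Theorem 3.2 hold.*

*Proof.* We check (A3). Condition (a) gives $4\delta\le r_{\bar x}$ and

$$r_{\bar y}\ge(2^q+4^q)K\delta\ge(2^q+3^q+2)\varepsilon .$$

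Keeping only the first summand in (b) gives $5\eta MK\delta^{p+1}\le2$, that is, $\theta\le\frac45$. Keeping only the second gives $1280\,ML(r_{\bar x}/4)^p\le2^{p+1}\le4$. Since $\delta^{p+1}\le\delta^p\le(r_{\bar x}/4)^p$, it follows that $320ML\delta^{p+1}\le1$. Condition (c) reads $\|\bar y\|<\varepsilon/2$. $\square$

**Remark 3.4.** We compare this with [9] in three respects.

(i) The estimates (3.21) and (3.22) of [9] are $\|x_n-\bar x\|\le2\delta$ and $\|d_n\|\le t\,2^{-q^n}\delta$, with a constant $t\ge\frac52\eta MK\delta^{p+1}>\theta$. Both follow from (3.4).

(ii) It is also assumed in [9] that $\mathcal F$ has nonempty values on $\mathbb B(\bar x,r_{\bar x})$ and that $\operatorname{dist}(\bar y,f(x)+\mathcal F(x))\to0$ as $x\to\bar x$. We used neither assumption. The second is a real restriction. On $\mathbb R$, take $f(x)=x$, $\mathcal F=\partial|\cdot|$ and $\bar x=\bar y=0$. Then $T_0^{-1}$ is single-valued and $1$-Lipschitz, but the distance in question equals $1+|x|$ for $x\ne0$.

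(iii) The proof in [9] uses Hölder continuity of $\nabla f$ with the same constant $L$. This does not follow from (A2), which a quadratic $f$ satisfies for every $L>0$. The estimate for $\nabla J$ in (3.1) makes it unnecessary.

When the reference point solves (1.1), we obtain the local result.

**Corollary 3.5** (cf. [9, Corollary 3.4]). *Let $p\in(0,1]$ and $\eta>1$, and let $\bar x$ solve (1.1). Assume that $\nabla^2f$ is $(L,p)$-Hölder continuous near $\bar x$ and that $T_{\bar x}^{-1}$ is pseudo-Lipschitz around $(0,\bar x)$. Then, for all $x_0$ close enough to $\bar x$, Algorithm 1 is well defined and each of its sequences converges to a solution of (1.1) with Q-order at least $p+2$.*

*Proof.* Take $\bar y=0$ and constants for which (A1) holds. Decreasing $r_{\bar x}$ preserves (A1), so we may assume (A2) as well. Every sufficiently small $\delta>0$ satisfies (A3), and Theorem 3.2 applies. $\square$

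## 4. Conclusion

For $\eta>1$ and under (A1)–(A3), the convergence of MSQM comes down to two facts:

- A step $d$ leaves a residual of norm at most $K\|d\|^{p+2}$ (Lemma 2.3).
- Near $\bar x$, a residual $y$ with $\|y\|\le\varepsilon$ guarantees that a next step exists, and every admissible one has length at most $2\eta M\|y\|$ (Lemma 3.1).

Together they give the semilocal and local theorems of [9], with no continuity assumption on $f+\mathcal F$ and no separate Hölder assumption on $\nabla f$. For $p=1$ the convergence is at least Q-cubic.
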